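# The Exact Complexity of Commitment with Bounded Recall in Stochastic Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Letchford et al. (2012) proved that optimal commitment in a two-player stochastic game is NP-hard when the leader is stationary or remembers a constant number h of rounds. We determine the exact complexity of deciding whether such a leader can reach a given utility. Our results hold for every fixed rational discount factor in (0,1), with or without correlation, when ties are broken in the leader's favor. For every fixed h ≥ 0, the problem is complete for ∃ℝ, the existential theory of the reals. It is hard even to tell value 0 from value 1 in games of h+2 rounds, whereas for games of h+1 rounds the problem is in NP. When h is part of the input, in unary, the problem is complete for nondeterministic exponential time over the reals. In that case it is unconditionally outside NP.

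## 1 Introduction

In a Stackelberg game, player 1 commits to a strategy and player 2 best-responds. If the game unfolds over time, it is natural to ask for a commitment that depends only on the current state, or only on the last few rounds. Such a commitment must reuse the same probabilities after different histories. The following example shows what this can entail.

| S | Accept | c₁ | c₂ | c₃ | c₄ |
|---|---|---|---|---|---|
| U | (1,0); ½ | (0,½); 0 | (0,−½); 1 | (0,−¼); 1 | (0,¼); 0 |
| D | (1,0); ½ | (0,0); 0 | (0,0); 1 | (0,−¼); ½ | (0,¼); ½ |

Figure 1: The first round of Example 1. Each entry gives the payoffs and the probability of moving to state F. With the remaining probability the game ends.

**Example 1.** *In Figure 1, let player 1 play U with probability p. At F, she may pay player 2 an amount with discounted value 1, and the game then ends. If she is stationary, she pays with a probability η that does not depend on the first round. Player 2's gains from the four alternatives to Accept are ±(p−η)/2 and ±(pη−½)/2. So player 1 earns 1 if p = η = 1/√2, and 0 otherwise.*

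Letchford et al. (2012, Theorems 3 and 4) showed that optimal commitment is NP-hard for stationary strategies and for any constant amount of history, with or without correlation. Vorobeychik and Singh (2012) formulated the stationary problem as a mixed-integer nonlinear program. The later lower bounds we know of for these strategy classes are also NP-hardness results. Gan et al. (2022) proved inapproximability for a persuasion problem and observed that their reduction extends to commitment and to bounded memory. Gan and Majumdar (2025) proved inapproximability for stationary policies with two followers and relaxed incentives. They also showed that with two followers, irrational probabilities can be indispensable. Dibangoye et al. (2025) proved NP-hardness for deterministic memoryless leaders. With full history and correlation, by contrast, there are polynomial-time algorithms for game trees (Bošanský et al. 2017) and for finite-horizon turn-taking games (Zhang, Cheng, and Conitzer 2023).

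We replace the two NP-hardness theorems by completeness theorems. For every fixed amount of history, the problem is ∃ℝ-complete (Theorems 1 and 2). When the amount of history is given in unary, it is complete for the exponential analogue of ∃ℝ (Theorem 3). We do not address unlimited history.

Completeness for ∃ℝ is known for stationary Nash equilibria of multiplayer games (Hansen and Sølvsten 2020) and for games of imperfect recall (Gimbert, Paul, and Srivathsan 2020). Limited information is also the source of NEXP-hardness in decentralized control (Bernstein et al. 2002). In our setting player 1 always sees the state, so the game cannot keep a secret with which to test her. All consistency has to be enforced through the incentives of one follower.

## 2 Stochastic games

A game has finitely many states, including an initial state S. At state s the players simultaneously choose actions a and b from finite sets. They receive r₁(s,a,b) and r₂(s,a,b), and play moves to s′ with probability P(s′|s,a,b). States and past actions are public. Utilities are expected discounted sums, with a fixed rational discount factor γ ∈ (0,1). All data are rational and written in binary.

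Our constructions have an absorbing state E with zero payoffs. To *end* the game is to move to E, and any unassigned transition probability goes to E. A game *lasts k rounds* if every play is in E after k rounds. Rounds are numbered from 0.

## 3 Commitment, signals and recall

A player 1 with *recall h* acts on a *window*, which consists of the current state and the record of the previous h rounds (all previous rounds, if there are fewer). Recall 0 means stationarity. Player 2's memory is unrestricted.

With correlation, a commitment assigns to each window ω a distribution σ_ω on action pairs (a,b). Player 1 draws a pair, plays a, and signals the recommendation b. Player 2 sees b, but not a, before he acts. The commitment is *valid* if always obeying is a best response. The record of a round consists of its state, recommendation and actions.

Without correlation, player 1 assigns a mixed action to each window of states and actions, and player 2 breaks ties in her favor. He faces a finite MDP on windows. Restricting this MDP to his optimal actions and then maximizing her utility gives a favorable best response that is pure and depends only on the window. We may therefore regard an uncorrelated commitment as a valid commitment that makes a single recommendation at each window and ignores past recommendations.

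**COMMITMENT** is the following problem: given a game and a rational θ, is there a valid commitment with recall h that gives player 1 at least θ?

In each of our reductions, a yes-instance has an uncorrelated witness, and a no-instance does not even have a correlated one. One reduction thus covers both versions. It also covers the intermediate version in which player 1 sends recommendations but remembers only states and actions.

## 4 Commitment and real equations

The class ∃ℝ consists of the problems that reduce in polynomial time to the existential theory of the reals. It lies between NP and PSPACE. Its succinct analogue was introduced by van der Zander, Bläser, and Liśkiewicz (2023) and contains NEXP. Bläser et al. (2024) proved that this analogue equals nondeterministic exponential time on a real RAM, so we denote it by NEXP_ℝ.

Let I = [−1/8, 1/8]. A *basic system* consists of equations of the forms x = 1/8, x+y = z and xy = z, to be solved with all variables in I. We use two known results.

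- Solvability of basic systems is ∃ℝ-complete (Abrahamsen, Adamaszek, and Miltzow 2018).
- Solvability of succinct basic systems is NEXP_ℝ-complete (van der Zander, Bläser, and Liśkiewicz 2023). Here Boolean circuits map the binary index of an equation of each type to the binary indices of its variables.

It will help to remove products of variables.

**Lemma 1.** *There is a fixed finite set Φ of functions, each of the form α+βx or β/(1+x) and at most 1 in absolute value on I, with the following property. Every basic system can be converted in polynomial time into a* separable system

$$\sum_i \varphi_{e,i}(x_i)=0\quad\text{for all } e,\qquad \varphi_{e,i}\in\Phi,\quad x_i\in I,$$

*that is solvable if and only if the original is. For a succinct system, e and i range over {0,1}ⁿ for some n ≥ 2, and the output is a circuit that maps (e,i) to φ_{e,i}.*

*Proof.* For each equation xy = z, introduce fresh variables s, s̄, w with

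$$2s=x+y,\qquad s+\bar s=0,\qquad \frac1{1+s}+\frac1{1+\bar s}=\frac2{1+w}.$$

These force w = −s². Introduce s′, s̄′, w′ in the same way, starting from 2s′ = x−y. Replace xy = z by z = w′−w. The forced values of the new variables lie in I.

In each equation, move everything to the left, collect repeated variables, attach any constant to the term of its variable, and divide by 4. Finitely many functions arise, all of the required form. Absent variables get the zero function. The replacement is local, so it can also be carried out on circuits, padding with empty equations and unused variables. □

We next record the upper bounds.

**Proposition 1.** *With or without correlation, an optimal commitment with recall h exists. COMMITMENT is in ∃ℝ for fixed h, and in NEXP_ℝ when h is given in unary.*

*Proof.* A game of size N has N^{O(h+1)} windows. Given σ, player 2's optimal utilities satisfy

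$$u^*_\omega=\sum_b\max_c\sum_a\sigma_\omega(a,b)\Big[r_2(s,a,c)+\gamma\sum_{s'}P(s'|s,a,c)\,u^*_{\omega'}\Big].\tag{1}$$

Here s is the current state of ω, and ω′ is the window after recommendation b, actions (a,c) and new state s′. The utilities v_ω and u_ω of players 1 and 2 under obedience satisfy the corresponding equations with c = b.

By contraction, these systems have unique solutions, continuous in σ. Validity means that u = u* at the initial window. Absence of correlation is expressed by further polynomial equations in σ. The valid commitments therefore form a nonempty compact set, so an optimum exists.

Adding v ≥ θ at the initial window gives an existential sentence of size polynomial in the input and the number of windows. For unary h, a real RAM can guess and check a solution in exponential time. □

**Proposition 2.** *Fix h. For games that last h+1 rounds, COMMITMENT is in P with correlation and in NP without it.*

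*Proof.* This is the standard sequence-form argument (von Stengel 1996; Bošanský et al. 2017). Every window that matters is a full history, and there are polynomially many. Multiply σ_ω and u*_ω by the product of player 1's probabilities along ω. In the new variables, consistency of the probabilities and both obedient utilities are linear.

In (1), replace each maximum by a variable that bounds all its arguments from above. Requiring the resulting bound at the initial window to be at most player 2's obedient utility expresses validity. This gives a linear program. Without correlation, first guess the recommendation at each history. □

## 5 Hardness results

Figure 2 summarizes the classification.

| | h fixed, h+1 rounds | h fixed, h+2 or more rounds | h in unary |
|---|---|---|---|
| Corr. | in P (Prop. 2) | ∃ℝ-complete (Th 1) | NEXP_ℝ-complete (Th 3) |
| No corr. | in NP (Prop. 2) | ∃ℝ-complete (Th 1) | NEXP_ℝ-complete (Th 3) |

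Figure 2: The complexity of COMMITMENT. Fixed h includes the stationary case h = 0.

### 5.1 Fixed recall

In the next two constructions, each state other than E can occur in only one round ℓ. We state discounted payoffs, so the actual payoffs are the stated ones divided by γ^ℓ.

Following Letchford et al. (2012), we precede each *variable state* F_i by its own chain of h buffer states. A buffer state has no payoffs and one action for each player. Moving to F_i means entering this chain. Consequently, player 1 has the same window at F_i however she arrives there.

**Theorem 1.** *For every fixed h ≥ 0, COMMITMENT is ∃ℝ-complete, with or without correlation. It is ∃ℝ-hard even for games that last h+2 rounds and in which player 1's optimal utility is either 0 or 1.*

*Proof.* Membership is Proposition 1. For hardness, take a system of rational equations of degree at most two over [0,1]ⁿ. A basic system has this form after an affine change of variables.

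Let p be a distribution on {0,…,n}, and let η ∈ [0,1]ⁿ. In the polynomial defining each equation, replace each quadratic monomial x_i x_j by n p_i η_j and each linear monomial x_j by η_j. Let B₁,…,B_m consist of the resulting functions, the functions n p_j − η_j for 1 ≤ j ≤ n, and the negatives of all of these. Then all B_k(p,η) are at most 0 exactly when η solves the system and p_j = η_j/n for j ≥ 1.

Since p sums to 1, we can write

$$B_k(p,\eta)=\sum_{a=0}^n p_a\Big(c^k_{a0}+\sum_{j=1}^n c^k_{aj}\eta_j\Big).$$

Choose a rational ε > 0 such that ε|c^k_{aj}| ≤ 1/(2n) for all coefficients.

**Variable states:** At F_j only player 1 has a choice. She selects the payoffs (0,1) or (0,0), and the game ends. Let η_j be her probability of selecting (0,1).

**Initial state:** Player 1 chooses a ∈ {0,…,n}. Player 2 either accepts or chooses a challenge k. Accepting pays (1,0) and moves to each F_j with probability 1/(2n). Challenge k pays (0, εc^k_{a0}) and moves to each F_j with probability 1/(2n) + εc^k_{aj}.

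**Proof of equivalence:** If player 2's belief about a is p, then challenge k gains him εB_k(p,η) over accepting. Given a solution η, player 1 sets p_j = η_j/n, puts the remaining probability on action 0, and earns 1 without correlation.

Conversely, a valid commitment with positive utility recommends acceptance with positive probability. Let p be the distribution of a conditional on that recommendation. Obedience gives B_k(p,η) ≤ 0 for all k, so η is a solution. □

Hence it is ∃ℝ-hard to approximate the optimum within any factor, or within additive error less than 1/2. By Proposition 2, the bound of h+2 rounds cannot be lowered unless NP = ∃ℝ.

**Corollary 1.** *For fixed h and every n, there is a game of size polynomial in n, with optimal utility 1, in which every valid recall-h commitment with positive utility uses a probability of algebraic degree 2ⁿ.*

*Proof.* Apply the construction to x₁ = 1/2 and x_{j+1}² = x_j for 1 ≤ j ≤ n. Then 1/η_{n+1} is a root of the irreducible polynomial X^{2ⁿ} − 2. □

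The initial state above has many actions. The next reduction shows that they are not needed for hardness of the exact problem. It also introduces the device behind Theorem 3, which is to charge player 1 for any slack in player 2's incentives.

**Theorem 2.** *For every fixed h ≥ 0, COMMITMENT is ∃ℝ-complete, with or without correlation, for games that last h+4 rounds and give each player at most two actions at each state.*

*Proof.* Take a separable system, and substitute x_i = 1/ξ_i − 1/2 with ξ_i ∈ [8/5, 8/3]. Since 1/(1+x_i) = 2 − 4/(ξ_i+2), every term can be written as

$$\varphi_{e,i}(x_i)=\psi\Big(\frac1{\xi_i+c}\Big),$$

where the affine function ψ and the constant c ∈ {0,2} depend on (e,i).

**Equation states:** From S, play moves with no payoffs to a uniformly random C_e. There player 2 either quits, ending the game with payoffs (−1,0), or goes, with no payoffs, to T_{e,i} for a uniformly random i.

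**Term states:** At T_{e,i}, player 1 continues (p = 1) or stops (p = 0), while player 2 goes or quits. Put t(p) = 1−cp. Going pays (2t(p)−ψ(p), ψ(p)−t(p)), and quitting pays (−ψ(p)−1, ψ(p)). The pair (continue, go) moves to F_i, and all other pairs end the game. The payoffs are affine in p, so the same formulas hold when p is a probability.

**Variable states:** At F_i, player 1 chooses ξ ∈ {8/5, 8/3}, and the game ends with payoffs (−2ξ, ξ). Let ξ_i be the mean of her choice.

**Proof of equivalence:** Set θ = 0. Fix a valid commitment, and write (v,u) for the onward utilities. At a reached term state, condition on a recommendation to go. Obedience gives δ := pξ_i − t(p) ≥ 0, and we have

$$u=\psi(p)+\delta,\qquad v+u=-\delta.$$

A recommendation to quit gives v+u = −1. Thus v+u ≤ 0 at the term state. Equality requires that go is always recommended and that p = 1/(ξ_i+c), in which case u = φ_{e,i}(x_i).

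At C_e, a recommendation to go requires u ≥ 0, and so gives v ≤ −u ≤ 0. Player 1 can therefore reach 0 only if, at every C_e, go is always recommended, u = 0, and equality holds at all the term states that follow. Then x solves the system.

Conversely, given a solution, she uses the corresponding ξ_i and sets p = 1/(ξ_i+c) at each term state. Player 2 is indifferent everywhere, and when he always goes she earns 0. □

### 5.2 Recall as part of the input

**Theorem 3.** *When h is given in unary, COMMITMENT is NEXP_ℝ-complete, with or without correlation, even for games that last 2h rounds. In particular, it is NEXP-hard and is not in NP.*

We would like to run the previous reduction with exponentially many equations and variables. Chance can draw e and i one bit at a time, but the state cannot store them, so the rules of the game cannot depend on them.

We store them instead in the Lagrange multiplier on player 2's utility. That such multipliers accumulate along a history is familiar from recursive contracts (Marcet and Marimon 2019). We arrange that, to reach her target, player 1 must solve a linear program whose objective contains the multiplier. Its solution reveals the bits, and linear constraints can then evaluate a circuit on them. Two lemmas supply these steps.

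**Stages.** A *layered scheme* consists of layers 0,…,L of *stages*, with a single stage in layer 0. Each stage has a nonempty bounded rational polytope

$$X=\{w: f_j(w)\le 0 \text{ for all } j\},$$

with the f_j affine. Four coordinates of w are named g, r, t and π. They will represent player 1's payoff, player 2's payoff, a promise to player 2, and a scaled probability of continuing. We require 0 < π ≤ 2 on X, except in the last layer, where π = 0.

A *path* τ selects one stage from each of the layers 0,…,ℓ, for some ℓ. Each path carries integer multipliers λ_τ < ν_τ. The one-stage path has λ = 0, and each one-step extension τ′ of τ has λ_{τ′} = ν_τ. Define, backwards from the last layer,

$$H_\tau=\max_{w\in X}\big[g+\lambda_\tau r-(\nu_\tau-\lambda_\tau)t+\pi\bar H_\tau\big].\tag{2}$$

Here X belongs to the last stage of τ. A bar denotes the uniform average over one-step extensions, and is 0 in the last layer. Let H₀ be the value of the one-stage path.

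An assignment of a vector w_τ to every path is *tight* if each w_τ attains the maximum in (2) and

$$t_\tau=\pi_\tau\bar u_\tau,\qquad\text{where } u_\tau=r_\tau+t_\tau .\tag{3}$$

**Lemma 2.** *Suppose that all λ_τ, ν_τ and H̄_τ have at most B bits. From B and the stages, one can construct in polynomial time (with B in unary) a game that lasts L+1 rounds, whose states are the stages and E, and in which each mixed action of player 1 encodes a vector w. Obedient histories outside E correspond one-to-one to paths, and:*

*(a) Every valid commitment gives player 1 at most H₀. If it gives H₀, then every path is reached and her mixed actions encode a tight assignment.*

*(b) If a tight assignment depends only on the current stage and the previous h stages, then an uncorrelated commitment with recall h gives her H₀.*

*Proof.* The construction uses constants K and Z that we choose below.

**Player 1's actions:** Each action is labeled by a vector, and a mixed action encodes the mean label. The action *continue* has π = 4 and all other coordinates 0. There is an action labeled 0. For each coordinate other than π, there are two actions labeled by ±R times its unit vector, where R is at least twice the largest ℓ₁-norm of a point of X. Every point of X is then encoded by some mixed action. Every mixed action has π ≥ 0.

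**Player 2's actions:** He may *go*, or raise an *objection* j for any inequality f_j. We include the trivial inequality f₀ ≡ 0. Against an action labeled w, going pays (g,r), and objection j pays

$$(-Z,\ r+t+Kf_j(w)).$$

The pair (continue, go) moves to a uniformly random stage of the next layer, if there is one. Everything else ends the game.

Payoffs in layer ℓ are multiplied by (4/γ)^ℓ, and we measure onward utilities in the units of the current layer. Conditional on go, they are therefore v = g + πv̄ and u = r + πū.

**The constants:** Let G_τ(w) be the objective in (2), and let Π(w) = max_j f_j(w) ≥ 0. Linear programming duality gives numbers y_j ≥ 0 such that G_τ(w) = H_τ + Σ_j y_j f_j(w) for all w. A basic dual solution has bit length polynomial in B and the size of the stage, uniformly in τ. We can thus choose K ≥ 1, of polynomial bit length, such that

$$G_\tau(w)\le H_\tau+(K-1)\Pi(w)\quad\text{for all }\tau\text{ and all }w.\tag{4}$$

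Then choose Z, also of polynomial bit length, so large that every objection gives v + λ_τu < H_τ on every path.

**Proof of (a):** We show by backward induction that v + λ_τu ≤ H_τ on every path reached with positive probability. Conditional on a recommendation to object, the inequality is strict.

Condition on a recommendation to go. Let w be the conditional mean label, and put δ = πū − t. Obedience gives δ ≥ KΠ(w) ≥ 0. If π > 0, then all extensions are reached, and the induction hypothesis applies to them. If π = 0, they contribute nothing. Dropping subscripts, and using ν−λ ≥ 1 and (4), we get

$$\begin{aligned}v+\lambda u&=g+\lambda r+\pi(\bar v+\nu\bar u)-(\nu-\lambda)(t+\delta)\\&\le G(w)-\delta\\&\le H+(K-1)\Pi(w)-\delta\\&\le H-\delta/K.\end{aligned}\tag{5}$$

This completes the induction. At the initial state λ = 0, so v ≤ H₀.

Suppose equality holds on a reached path. Then go is recommended with probability 1, and δ = 0. Hence Π(w) = 0, so w ∈ X, and w maximizes (2). Outside the last layer π > 0, so every extension is reached and also satisfies equality. Equality at the initial state thus propagates to all paths, and δ = 0 gives (3).

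**Proof of (b):** Player 1 plays a mixed action encoding w_τ, which she can do with recall h. If player 2 always goes, his onward utility is r+t by (3). No objection pays more, because w_τ ∈ X. So always going is a best response. Backward induction with the first line of (5) gives v + λ_τu = H_τ on every path. □

The second lemma recovers a bit string from one number. It uses the linearization of products due to McCormick (1976), with rapidly growing weights in the manner of Matsui (1996).

For z ∈ ℝᵐ, write ⟨z⟩ = Σ_{k=1}^m 10ᵏz_k. Let D_m be the polytope of triples (z,μ,M) ∈ [0,1]ᵐ × [−1,1] × ℝᵐ such that, for every k,

$$|M_k|\le \tfrac14 10^k z_k,\qquad |M_k-L_k|\le\tfrac14 10^k(1-z_k),\qquad\text{where } L_k=\mu+2\sum_{j<k}10^jz_j .$$

Define the linear function Q = Σ_k (10^{2k}z_k + 10ᵏM_k).

**Lemma 3.** *For y ∈ {0,1}ᵐ, the maximum of ⟨y⟩(2⟨z⟩+μ) − Q over D_m is ⟨y⟩². The maximizers are exactly the points with z = y, and every μ ∈ [−1,1] occurs among them.*

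*Proof.* We have |L_k| ≤ 10ᵏ/4 and

$$\langle z\rangle^2+\langle z\rangle\mu=\sum_k\big(10^{2k}z_k^2+10^kz_kL_k\big).$$

For Boolean z and any μ ∈ [−1,1], the constraints have the unique solution M_k = z_kL_k. Then Q = ⟨z⟩² + ⟨z⟩μ, so z = y gives the value ⟨y⟩².

At a general point of D_m,

$$|M_k-z_kL_k|=|(1-z_k)M_k+z_k(M_k-L_k)|\le\tfrac12 10^kz_k(1-z_k).$$

Put ρ = Σ_k 10ᵏ min(z_k, 1−z_k). It follows that

$$Q-\langle z\rangle^2-\langle z\rangle\mu\ \ge\ \tfrac12\sum_k10^{2k}z_k(1-z_k)\ \ge\ 2\rho .$$

With Δ = ⟨y⟩−⟨z⟩, the objective is therefore at most ⟨y⟩² + |Δ| − Δ² − 2ρ. Now |Δ|−Δ² is at most the distance from Δ to the nearest integer, and rounding z shows that this distance is at most ρ. So the objective is at most ⟨y⟩² − ρ.

Reaching ⟨y⟩² requires ρ = 0 and |Δ| ≤ 1. Then z is Boolean and Δ is a multiple of 10, so Δ = 0 and z = y. □

*Proof of Theorem 3.* Membership is Proposition 1. For hardness, take a succinct separable system from Lemma 1. Set h = 2n+1 and Λ = 10^{2n+1}. We build the layered scheme in Figure 3. Chance draws y = (e,i) ∈ {0,1}^{2n}, whose first n bits are e.

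| Layers | Stages | Exit multiplier ν |
|---|---|---|
| 0 | one relay | λ+1 |
| 1,…,n | two relays per layer, recording y₁,…,y_n | λ+1+10ᵏy_k |
| n+1 | equation stage C | λ+1 |
| n+2,…,2n+1 | two relays per layer, recording y_{n+1},…,y_{2n} | λ+1+10ᵏy_k |
| 2n+2 | term stage T | Λ |
| 2n+3,…,3n+2 | one relay per layer | λ+1 |
| 3n+3 | variable stage F | λ+1 |

Figure 3: The scheme used in Theorem 3.

The multiplier λ is n+1+⟨e⟩ at C, is 2n+2+⟨y⟩ < Λ at T, and is Λ+n at F.

**Relay stages:** At each relay, the increment d = ν−λ depends only on the stage. Its polytope is

$$\pi=1,\qquad r=0,\qquad g=dt,\qquad |t|\le\Lambda .$$

The objective (2) is constantly H̄, so H = H̄ and every point is a maximizer. Condition (3) says that u = t = ū.

**Variable stage:** The polytope at F is

$$\pi=t=0,\qquad r-1\in I,\qquad g=-(\Lambda+n)r .$$

The objective is constantly 0. Thus H = 0 at F and at the relays after T.

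**Term stage:** Start with (z,μ,M) ∈ D_{2n} and π, t ∈ [1/2, 2], and require

$$r+t=2\langle z\rangle+\mu,\qquad g=\Lambda t-Q-(2n+2)(r+t).$$

Write the circuit of the system using NAND gates, with one indicator output for each φ ∈ Φ, and let z be its input. For a gate with inputs o′ and o″, add a coordinate o ∈ [0,1] with

$$o\ge1-o',\qquad o\ge1-o'',\qquad o\le2-o'-o''.$$

When z is Boolean, these inequalities force every gate to its true value. Finally, impose the following conditions.

- If the circuit selects φ(x) = α+βx, then π = 1 and μ = α+β(t−1).
- If the circuit selects φ(x) = β/(1+x), then t = 1 and μ = βπ.

A condition "if the output o equals 1, then f = 0" is written as |f| ≤ c₀(1−o). Here c₀ is a constant that bounds |f| over the ranges of π, t and μ.

At T, the objective (2) simplifies to ⟨y⟩(2⟨z⟩+μ) − Q. The polytope contains a point with z = y: take π = t = 1 and μ = φ_{e,i}(0). By Lemma 3, H = ⟨y⟩², and the maximizers are exactly the feasible points with z = y.

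**Equation stage:** Let κ = Σ_{k=n+1}^{2n} 10ᵏ, so that the average of 2⟨y⟩ over i is 2⟨e⟩+κ. The polytope at C requires (z,0,M) ∈ D_n and

$$\pi=1,\qquad r=2\langle z\rangle,\qquad t=2\langle z\rangle+\kappa,\qquad g=t-Q-(n+1)r .$$

The objective is 2⟨e⟩⟨z⟩ − Q + H̄. By Lemma 3, H = ⟨e⟩² + H̄, and the maximizers are exactly the points with z = e.

**The threshold:** These calculations give H₀ = 𝔼[⟨e⟩² + ⟨y⟩²] for uniformly random y. This is computable in polynomial time by expanding the squares. Every H̄_τ is an average of O(n)-bit integers over at most 2n fair bits, so it has O(n) bits, as do the multipliers. Lemma 2 therefore yields a game in polynomial time. It lasts 3n+4 ≤ 2h rounds. Set θ = H₀.

**From a commitment to a solution:** Suppose that a valid commitment with recall h earns at least θ. By Lemma 2(a), it encodes a tight assignment.

The window at F contains the records of rounds n+2,…,3n+2. On every path, each of these rounds has the recommendation go and the actions (continue, go). The window is thus determined by i alone. Hence the coordinate r at F equals 1+x_i, for some x_i ∈ I that does not depend on e.

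The relays pass this value back, so (3) at T reads t = π(1+x_i). Since z = y there, the conditions for φ_{e,i} apply. In the affine case t = 1+x_i, and in the other case π = 1/(1+x_i). In both cases μ = φ_{e,i}(x_i). Consequently, at T,

$$u=2\langle y\rangle+\varphi_{e,i}(x_i).$$

The relays between C and T average this over i. Since z = e at C, condition (3) there becomes

$$2\langle e\rangle+\kappa=2\langle e\rangle+\kappa+2^{-n}\sum_i\varphi_{e,i}(x_i).\tag{6}$$

This holds for every e, so x solves the system.

**From a solution to a commitment:** Let x be a solution, and define an assignment as follows.

- At F, set r = 1+x_i.
- At T, set z = y and μ = φ_{e,i}(x_i). Set (π,t) = (1, 1+x_i) in the affine case, and (π,t) = (1/(1+x_i), 1) in the other case.
- At C, set z = e.
- At every relay, set t = ū. All these values lie in [−Λ,Λ].

The constraints determine the remaining coordinates. Each vector is feasible and maximizes (2). Condition (3) holds at C by (6), and elsewhere by construction. So the assignment is tight.

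Up to and including T, the window contains every bit drawn so far, because h = 2n+1. After T, the assignment depends only on i, which stays in the window through F. By Lemma 2(b), an uncorrelated commitment with recall h earns θ.

Finally, NEXP ⊆ NEXP_ℝ, and NP ≠ NEXP by the nondeterministic time hierarchy theorem. Hence the problem is not in NP. □

## 6 Conclusion

A commitment with bounded recall is described by real numbers attached to windows, subject to polynomial constraints. We showed that deciding whether one reaches a given utility is as hard as solving general systems of this kind. The problem is ∃ℝ-complete for each fixed recall and NEXP_ℝ-complete for recall given in unary, and correlation changes neither answer. Theorem 3 concerns the exact threshold problem. We leave open the complexity of approximation in that setting, and the complexity when h is written in binary.
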